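# Sharp Smoothness Exponents for the Distribution of a Centered Gaussian Supremum

Claude

*Autonomous unpublished manuscript*

Let $K$ be the distribution function of the supremum norm of a centered Gaussian process with arbitrary covariance. If the metric entropy is $O(\epsilon^{-\alpha})$, where $0<\alpha<2$, then $K$ is of class $C^r$ on $(0,\infty)$ for every $r<\frac12+\frac1\alpha$. If the entropy is $O(\log^\beta(1/\epsilon))$, then $K$ is of Gevrey order $1+\beta$ there. For $p$ variables, $K$ is holomorphic and bounded by 4 in a sector of angle proportional to $1/(1+\log p)$. Examples show that neither exponent, nor the order of the angle, can be improved.

*Key words and phrases.* Gaussian supremum, metric entropy, anti-concentration, bootstrap.

**1. Introduction.** Bickel and Freedman (1981) justify a bootstrap confidence band for any nondegenerate distribution function $F$. For this they prove, in their Lemma 8.11, that $\sup_T|B(t)|$ has a continuous law. Here $B$ is the Brownian bridge and $T$ is the closure of the range of $F$. They go on to guess that the law has a $C^\infty$ density.

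Since $F$ is unknown, no regularity of $T$ can be assumed. For bands indexed by other classes of sets or functions, the Markov property is lost as well. What is usually known, uniformly in $F$, is a bound on the size of the index set. This suggests a question: exactly how much smoothness does such a bound guarantee?

Let $\{Z_t:t\in T\}$ be a centered Gaussian process, with $T$ countable and $EZ_t^2\le1$. Put
$$M=\sup_T|Z_t|,\qquad K(x)=P\{M\le x\}.$$
Let $N(\epsilon)$ be the size of the smallest $\epsilon$-net in $T$ for the distance $\|Z_s-Z_t\|_{L_2}$. We consider finite $T$, and the conditions
$$\log N(\epsilon)\le A\{\log(e/\epsilon)\}^\beta\quad\text{for }0<\epsilon\le1,\qquad\beta>0;\tag{1.1}$$
$$\log N(\epsilon)\le A\epsilon^{-\alpha}\quad\text{for }0<\epsilon\le1,\qquad0<\alpha<2.\tag{1.2}$$

Section 2 treats $p$ variables, and shows that $x^k|K^{(k)}(x)|\le k!\,\{c(1+\log p)\}^k$ for $x>0$, however singular the covariance. In Section 3, condition (1.1) is shown to give derivatives of size $c^k(k!)^{1+\beta}$ away from the origin. Section 4 has the main result: under (1.2), $K$ is $C^r$ on $(0,\infty)$ for all $r<\frac12+\frac1\alpha$. In particular, the density is locally Hölder continuous there for every $\alpha<2$.

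Section 5 returns to the bootstrap, and proves that for the Brownian bridge $K$ is analytic on $(0,\infty)$, whatever $T$ may be. Section 6 shows that the exponents $1+\beta$ and $\frac12+\frac1\alpha$ are best possible. Earlier work is discussed in Section 7, and auxiliary facts are collected in Section 8.

**2. Finitely many variables.**

THEOREM 2.1. *Let $Z_1,\dots,Z_p$ be centered and jointly Gaussian, not all zero. Put $\ell=1+\log p$.*

(a) *For all real $\xi$, $\ |EM^{i\xi}|\le9\exp\{-|\xi|/(1000\,\ell)\}$.*

(b) *$K$ extends holomorphically to the sector $|\arg x|<1/(2000\,\ell)$, where $|K|\le4$. Hence, for a universal constant $c$,*
$$x^k|K^{(k)}(x)|\le k!\,(c\ell)^k\qquad\text{for }x>0,\ k\ge1.$$

Write $Z_t=\langle a_t,Y\rangle$, where $Y$ is standard normal in $R^d$ and the $a_t$ span $R^d$. Let
$$\mathscr A=\{\pm a_t\},\qquad\|y\|=\max_{a\in\mathscr A}\langle a,y\rangle,\qquad C=\{y:\|y\|\le1\}.$$
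Thus $M=\|Y\|$, and $C$ is a polytope with at most $2p$ facets. Euclidean length is written $|y|$.

The following device will be used twice. Suppose $R^d$ is tiled, up to a null set, by finitely many cones, each with linearly independent generators $v_1,\dots,v_d$. In each cone, mark the first $j$ generators, where $j$ may depend on the cone. If $j\ge1$ and $y=\sum u_iv_i$ with all $u_i>0$, write
$$y=z+\rho w,\qquad\rho=\sum_{i\le j}u_i,\qquad w=\rho^{-1}\sum_{i\le j}u_iv_i,\qquad z=\sum_{i>j}u_iv_i,\tag{2.1}$$
and put $\tau=\sum_{i>j}u_i$. The *needle* through $y$ is the ray obtained by varying $\rho$, with the cone, $z$ and $w$ held fixed. By Lemma 8.1, given the needle through $Y$, the density of $\rho$ is
$$f(\rho)\propto\rho^{j-1}\exp\{-\tfrac12|z+\rho w|^2\},\qquad\rho>0.\tag{2.2}$$
If $j=0$, put $z=y$ and $\rho=0$, and let the needle be the single point $y$.

PROOF OF THEOREM 2.1, *Part a.* We use the dissection of Rogers (1958). For each face $E$ of $C$, let $v_E$ be its point nearest the origin. Any polytope is tiled by pyramids over its facets, with a common apex at any one of its points. By induction, $C$ is tiled by the nondegenerate simplices with vertices $0,v_1,\dots,v_d$, where $v_i=v_{E_i}$, the faces $E_1\supset\dots\supset E_d$ are nested, and $\dim E_i=d-i$. If $i\le l$, then $v_l\in E_i$, so
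$$\langle v_i,v_l\rangle\ge|v_i|^2>0.\tag{2.3}$$

Fix $k$ with $1\le k\le d$. In each cone generated by such $v_1,\dots,v_d$, mark the first $k$ generators. All the generators lie in the facet $E_1$, so $M=\tau+\rho$. By (2.2) and (2.3),
$$f(\rho)=I^{-1}\rho^{k-1}e^{-a\rho^2-b\rho},\qquad a=|w|^2/2>0,\quad b=\langle w,z\rangle\ge0,$$
where $I$ is the normalizing constant. Define $\sigma>0$ by $a\sigma^2+b\sigma=k$. Integration over $(0,\sigma)$ gives
$$I\ge e^{-k}\sigma^k/k.\tag{2.4}$$
We claim that
$$E(\tau/\sigma)^k\le2(12e\ell)^k.\tag{2.5}$$

To see this, let $G$ be the maximum of $\langle v_E,Y\rangle^2/|v_E|^2$ over faces of codimension $1,\dots,k$. Each such face is an intersection of $k$ facets, repetitions allowed, so there are at most $(2p)^k$ of them. Hence $Ee^{G/4}\le\sqrt2(2p)^k\le e^{2k\ell}$. It follows that $P\{G>8k\ell+4u\}\le e^{-u}$, and $EG^k\le(12k\ell)^k$.

For $i\le k$, (2.3) gives $\langle v_i,Y\rangle\ge\tau|v_i|^2$, and so $\tau\langle v_i,Y\rangle\le G$. Since $w$ is an average of these $v_i$,
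$$\tau(2a\rho+b)=\tau\langle w,Y\rangle\le G.$$
By (2.4), the event $\rho\ge\sigma/(2e)$ has conditional probability at least $\frac12$ on every needle. On this event $k/\sigma=a\sigma+b\le e(2a\rho+b)$, so $\tau/\sigma\le eG/k$. But $\tau/\sigma$ is constant on the needle, and (2.5) follows.

Now take $\xi>0$. In $\int(\tau+\rho)^{i\xi}f(\rho)\,d\rho$, rotate the contour to $\rho=se^{i\pi/6}$, $s>0$. On the new contour,
$$\arg(\tau+\rho)\ge\frac{s}{2(\tau+s)}\ge\frac14\min\Big(\frac s\tau,1\Big),\qquad\operatorname{Re}(a\rho^2+b\rho)\ge a(s/2)^2+b(s/2).$$
Splitting the integral at $s=\tau$ and using (2.4),
$$|E(M^{i\xi}\mid\text{needle})|\le I^{-1}\int_0^\infty s^{k-1}e^{-\xi s/(4\tau)}\,ds+2^ke^{-\xi/4}\le k!\Big(\frac{4e\tau}{\sigma\xi}\Big)^k+2^ke^{-\xi/4}.$$
Therefore, by (2.5),
$$|EM^{i\xi}|\le2(48e^2k\ell/\xi)^k+2^ke^{-\xi/4}.$$
The first term is absent when $k=d$, since then $\tau=0$.

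Let $k_0$ be the integer part of $\xi/(1000\ell)$. If $k_0=0$, assertion (a) is trivial. Otherwise take $k=\min(k_0,d)$. As $48e^3<1000$, the bound is at most $3e^{-k_0}$, which proves (a).

*Part b.* By Fourier inversion, the density of $\log M$ is holomorphic in the strip $|\operatorname{Im}s|<1/(2000\ell)$, and bounded there by $18000\ell/\pi$. Integration along vertical segments gives $|K(e^s)|\le1+9/\pi<4$. Cauchy's estimate gives the rest. □

The order of the angle is right. For independent standard normals, let $P\{|Z_1|>b\}=1/p$. Then $b^2\sim2\log p$, and $K(b+u/b)\to\exp(-e^{-u})$. If these functions $K$ were uniformly bounded in sectors of angle $\theta_p$, with $\theta_p\log p\to\infty$, Vitali's theorem would make $\exp(-e^{-u})$ a bounded entire function.

**3. Logarithmic entropy.**

THEOREM 3.1. *Assume* (1.1), *and fix $x_0>0$. Then $K$ is infinitely differentiable on $(0,\infty)$, and*
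$$|K^{(k)}(x)|\le c^k(k!)^{1+\beta}\qquad\text{for }x\ge x_0,\ k\ge1,$$
*where $c$ depends only on $A$, $\beta$ and $x_0$.*

PROOF. For $j\ge0$, let $K_j$ be the distribution function of the maximum $M_j$ of $|Z_t|$ over a smallest $e^{-j}$-net. By Lemma 8.2,
$$\int|K-K_j|\,dx=E(M-M_j)\le ce^{-j/2}.\tag{3.1}$$
Put $D_j=K_{j+1}-K_j$. Theorem 2.1(b) applies to $K_j$, trivially so if $M_j=0$. It shows that $D_j$ is holomorphic and bounded by 8 in a disc of radius $r_j=c^{-1}(j+1)^{-\beta}\le x_0/2$ about each $x\ge x_0$. It also shows that $|D_j'|\le c(j+1)^\beta$ on $[x_0/2,\infty)$. On that half-line,
$$\sup|D_j|^2\le2\sup|D_j'|\int|D_j|,$$
so $|D_j|\le ce^{-j/5}$ there.

Lemma 8.4(a) and Cauchy's estimate now give
$$|D_j^{(k)}(x)|\le c\,k!\,(2/r_j)^ke^{-\kappa j/5}\qquad\text{for }x\ge x_0,\ k\ge0.$$
Thus $K_0+\sum D_j$ converges uniformly on $[x_0,\infty)$ with all its derivatives. Its sum is $K$, by (3.1) and right continuity. Finally, $\sum_j(j+1)^{\beta k}e^{-\kappa j/5}\le(ck)^{\beta k}$ for $k\ge1$, and $k^k\le e^kk!$. □

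**4. Power entropy.** For nonintegral $r$, the class $C^r$ consists of the functions with $\lfloor r\rfloor$ derivatives, the last being Hölder of order $r-\lfloor r\rfloor$. Write $\Delta_h^k$ for the $k$th forward difference with step $h$.

THEOREM 4.1. *Assume* (1.2). *Fix $x_0>0$ and $0<r<\frac12+\frac1\alpha$. Then $K\in C^r[x_0,\infty)$, and its norm is bounded in terms of $A$, $\alpha$, $r$ and $x_0$.*

Replacing $M$ by its maximum over a net, as in Section 3, is too crude to give this exponent. Instead, $M$ will be left alone, and the net will be used only to choose the directions of the needles. Along these needles $M$ is no longer linear, but its slope is nearly constant.

PROOF. We may suppose that $x_0\le1$, and that $r>1$ is not an integer. Choose $\eta\in(0,\frac12)$, and then an integer $k$, so that
$$1+(1-2\eta)\Big(\frac1\alpha-\frac12\Big)\ge r,\qquad\eta(k-1)\ge r.\tag{4.1}$$
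Constants will depend only on $A,\alpha,r,x_0$. By Lemmas 8.3 and 8.4(b), it is enough to prove
$$|\Delta_h^kK(x)|\le ch^r\qquad\text{for }x\ge x_0,\ 0<h\le1/c.\tag{4.2}$$
Finite subsets of $T$ satisfy (1.2) with $4A$ in place of $A$. As they increase to $T$, their distribution functions converge pointwise to $K$. So assume $T$ is finite and the process is not zero, and use the notation $\mathscr A$, $C$, $Y$ of Section 2.

*The directions.* In this proof, put
$$\ell=h^{2\eta-1},\qquad\epsilon=\ell^{-1/\alpha},\qquad\Lambda=h^{\eta-1}.$$
Let $\mathscr A_0$ be an $\epsilon$-net in $\mathscr A$ with at most $2e^{A\ell}$ points, and let
$$\omega(y)=\max\{\langle a-a',y\rangle:a,a'\in\mathscr A,\ |a-a'|\le\epsilon\}.$$
Using Lemma 8.2, choose a constant $c_1\ge1$ so large that
$$P\{\omega(Y)>c_1\epsilon\sqrt\ell\}\le e^{-\ell},\qquad2(2e^{A\ell})^ke^{-c_1^2\ell/2}\le e^{-\ell}.$$
Set $R=4c_1\sqrt\ell/x_0$ and $\delta=\epsilon R$. For $h$ small enough,
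$$\delta<1/6,\qquad\Lambda\ge\max(R^2,8k/x_0),\qquad kh\Lambda\le1/4.\tag{4.3}$$

For $b=(b_1,\dots,b_k)\in\mathscr A_0^k$, consider the convex set
$$Q_b=\{y\in C:\langle b_i,y\rangle\ge1-\delta\text{ for }i=1,\dots,k\}.$$
Discard the $b$ for which it is empty. For the others, let $v_b\ne0$ be the point of $Q_b$ nearest the origin. Put $G(y)=\max_b|\langle v_b,y\rangle|/|v_b|$, and
$$\Omega_0=\{y:\omega(y)\le\delta x_0/4,\ G(y)\le Rx_0/4\}.$$
The choice of $c_1$ gives $P\{Y\notin\Omega_0\}\le2e^{-\ell}$. Finally, let
$$W=\{(1+3\delta)v_b:|v_b|\le R\}.$$

*The needles.* Let $C'$ be the convex hull of $C\cup W$. Triangulate each facet of $C'$ without adding vertices. The cones over these simplices tile $R^d$. Each generator is a point of $W$ or a vertex of $C$; mark those in $W$. In the notation (2.1),
$$\|w\|\le1+3\delta,\qquad|w|\le2R,\qquad|\langle w,y\rangle|\le2RG(y).\tag{4.4}$$

For a given cone, let $\langle a,\cdot\rangle=1$ be the equation of the corresponding facet of $C'$. Since $C\subset C'$, we have $\langle a,y\rangle\le\|y\|$ for all $y$, and $a$ lies in the convex hull of $\mathscr A$. Also $\tau=\langle a,z\rangle\le\|z\|\le\tau$.

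Thus the convex function $\psi(\rho)=\|z+\rho w\|$ satisfies $\psi(0)=\tau$ and $\psi(\rho)\ge\tau+\rho$. Together with (4.4), this shows that
$$\text{all slopes of }\psi\text{ on }[0,\infty)\text{ lie between }1\text{ and }1+3\delta.\tag{4.5}$$

The density (2.2) extends to an entire function. If $y=z+\rho w\in\Omega_0$, and $\zeta$ is complex with $|\zeta|\le R^{-2}$, then (4.4) gives
$$\frac{f(\rho+\zeta)}{f(\rho)}=\Big(1+\frac\zeta\rho\Big)^{j-1}e^{-q},\qquad|q|=\big|\langle w,y\rangle\zeta+\tfrac12|w|^2\zeta^2\big|\le2.\tag{4.6}$$

Let $\Omega$ be the set of $y\in\Omega_0$ with $1\le j\le\Lambda\rho$, and let $J=[x,x+kh]$. The theorem rests on three claims:
$$\text{if }y\in\Omega_0,\ \|y\|\ge x_0\text{ and }j<k,\text{ then }\rho\ge x_0/8;\tag{4.7}$$
$$P\{M\ge x_0,\ Y\notin\Omega\}\le2e^{-\ell}+c(R^2/\Lambda)^{k-1};\tag{4.8}$$
$$|\Delta_h^kK(x)|\le c\{\delta+(\Lambda h)^{k-1}\}P\{M\in J\}+2^kP\{M\in J,\ Y\notin\Omega\}.\tag{4.9}$$

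PROOF OF CLAIM (4.7). Suppose $\rho<x_0/8$. Then $\tau\ge\|y\|-2\rho\ge x_0/2$, and $|y-z|\le Rx_0/4$. The functions $\omega$ and $G$ are Lipschitz, with constants $\epsilon$ and 1, so
$$\omega(z)\le\delta\tau,\qquad G(z)\le R\tau.\tag{4.10}$$

Write the facet normal $a$ as a convex combination, with positive weights, of points of $\mathscr A$. Each of these points has inner product 1 with each of the $d-j$ unmarked generators. So they lie in an affine space of dimension $j$. By Carathéodory's theorem, $j+1\le k$ of them suffice. List these as $a_1,\dots,a_k$, with repetitions, and note that $\langle a_i,z\rangle=\tau$.

Choose $b_i\in\mathscr A_0$ within $\epsilon$ of $a_i$. By (4.10), $z/\tau\in Q_b$. Hence $\langle v_b,z/\tau\rangle\ge|v_b|^2$, and so $|v_b|\le G(z)/\tau\le R$. This puts $(1+3\delta)v_b$ in $W$, and therefore in $C'$.

On the other hand, $\langle a_i,v_b\rangle\ge1-\delta-\epsilon R=1-2\delta$ for each $i$. So
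$$\langle a,(1+3\delta)v_b\rangle\ge(1+3\delta)(1-2\delta)>1,$$
which is impossible for a point of $C'$.

PROOF OF CLAIM (4.8). Suppose $y\in\Omega_0\setminus\Omega$ and $\|y\|\ge x_0$. By (4.7) and (4.3), $j\ge k\ge2$, and hence $\rho<j/\Lambda$. Take $\zeta=R^{-2}$ in (4.6). Since $(1+u/n)^n$ increases with $n$ for $u>0$,
$$\frac{f(\rho+R^{-2})}{f(\rho)}\ge e^{-2}\Big(1+\frac{\Lambda}{2R^2(j-1)}\Big)^{j-1}\ge e^{-2}\Big(\frac{\Lambda}{2R^2(k-1)}\Big)^{k-1}.$$
The numerator on the left has integral at most 1. So on each needle, such points $y$ have conditional probability at most $c(R^2/\Lambda)^{k-1}$.

PROOF OF CLAIM (4.9). It is enough to prove the inequality conditionally on the needle $\nu$. Let $K_\nu$ be the conditional distribution function of $M$. In all cases $|\Delta_h^kK_\nu(x)|\le2^kP\{M\in J\mid\nu\}$. This disposes of the needles that have no point of $\Omega$ with norm in $J$.

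Suppose then that $z+\rho_*w\in\Omega$ and $\psi(\rho_*)\in J$. Since $\rho_*\ge j/\Lambda$, (4.6) gives
$$e^{-3}\le|f(\rho_*+\zeta)|/f(\rho_*)\le e^3\qquad\text{for }|\zeta|\le1/(2\Lambda).$$
Let $U=[\rho_*-kh,\rho_*+kh]$. By (4.3), $U\subset(0,\infty)$. By Cauchy's estimate, $|f^{(k-1)}|\le c\Lambda^{k-1}f(\rho_*)$ on $U$.

For $0\le i\le k$, (4.5) shows that $\rho_i=\psi^{-1}(x+ih)$ exists. It also shows that $\rho_i$ and $\rho_0+ih$ both lie in $U$, and differ by at most $3\delta kh$. Let $\Psi$ be the distribution function with density $f$. Then $K_\nu(x+ih)=\Psi(\rho_i)$, so
$$|\Delta_h^kK_\nu(x)|\le|\Delta_h^k\Psi(\rho_0)|+c\delta hf(\rho_*)\le c\{(\Lambda h)^{k-1}+\delta\}\,hf(\rho_*).$$
Finally, $P\{M\in J\mid\nu\}=\Psi(\rho_k)-\Psi(\rho_0)\ge e^{-3}f(\rho_*)\,kh/2$. This proves (4.9).

To finish, Lemma 8.3 gives $P\{M\in J\}\le ch$, while
$$\delta=ch^{(1-2\eta)(1/\alpha-1/2)},\qquad\Lambda h=h^\eta,\qquad R^2/\Lambda=ch^\eta.$$
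Now (4.2) follows from (4.1), (4.8) and (4.9). □

REMARK. The proofs do not need $C$ to be symmetric. The points $-a_t$ of $\mathscr A$ may be replaced by $-sa_t$, with $0<s\le1$, and no constant changes. Letting $s\to0$ shows that Theorems 2.1(b), 3.1 and 4.1 also hold for the distribution function of $\sup_TZ_t$, on $x>0$.

**5. Bootstrapping the density.** Let $\mathscr F$ be a countable class of measurable functions, bounded in absolute value by 1. For a probability $F$, let $B_F$ be the centered Gaussian process on $\mathscr F$ with covariance $\operatorname{cov}_F(f,g)$. Let $K_F$ be the distribution function of $\sup_{\mathscr F}|B_F|$.

Say that (1.1) or (1.2) holds *uniformly* if it holds for the $L_2(F)$-covering numbers of $\mathscr F$, with the same constants for every $F$. For example, the indicators of a Vapnik–Chervonenkis class satisfy (1.1) uniformly with $\beta=1$ (Dudley, 1978). For such a class, Theorem 3.1 gives $|K_F^{(k)}|\le c^k(k!)^2$ on $[x_0,\infty)$, with $c$ free of $F$.

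Let $F_n$ be the empirical distribution of a sample from $F$, and $F_{nm}$ that of a resample of size $m$. With $n$ fixed and $m\to\infty$, the conditional law of $\sqrt m\sup_{\mathscr F}|\int f\,d(F_{nm}-F_n)|$ tends to $K_{F_n}$.

COROLLARY 5.1. *Suppose* (1.2) *holds uniformly. With probability one, $K_{F_n}^{(k)}\to K_F^{(k)}$ uniformly on compact subsets of $(0,\infty)$, for every integer $k$ with $0\le k<\frac12+\frac1\alpha$. If $B_F$ is not identically zero, the laws converge in total variation.*

PROOF. The functions $(f-g)^2$, for $f,g\in\mathscr F$, form a Glivenko–Cantelli class (van der Vaart and Wellner, 1996, Theorem 2.4.3). So almost surely, a finite $\epsilon$-net for $L_2(F)$ is eventually a $2\epsilon$-net for $L_2(F_n)$. On this net the covariances converge. By Lemma 8.2, restriction to the net changes each supremum by an amount whose mean is small with $\epsilon$, uniformly for large $n$. Thus $K_{F_n}\to K_F$ weakly.

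Theorem 4.1 and the Arzelà–Ascoli theorem give convergence of the derivatives. The value $k=1$ is always allowed, so Scheffé's theorem gives the last assertion. □

On the line, more can be said.

PROPOSITION 5.1. *For every nonempty $T\subset[0,1]$, the function $P\{\sup_T|B|\le x\}$, $x>0$, extends holomorphically to $|\arg x|<\pi/4$.*

PROOF. First let $T$ be a finite subset of $(0,1)$. Put $\lambda=x^{-2}$ and $\phi_s(y)=(2\pi s)^{-1/2}e^{-y^2/(2s)}$. Let $u(t,\cdot)$ start from a unit mass at 0 and evolve by $\partial_tu=\frac\lambda2\partial_y^2u$, being multiplied by the indicator of $[-1,1]$ at each time in $T$. Define $\tilde u$ in the same way from $1-T$. Then
$$K(x)=\phi_\lambda(0)^{-1}\int u(\tfrac12,y)\,\tilde u(\tfrac12,y)\,dy.$$
This is holomorphic for $\operatorname{Re}\lambda>0$. For such $\lambda$, the evolution and the multiplications are contractions of $L_2$.

Take a smooth $\chi$, supported in $[-1,1]$ and equal to 1 near 0. The function $v=\chi\phi_{\lambda t}$ is unchanged by the multiplications, and $u-v\to0$ in $L_2$ as $t\to0$. By Duhamel's formula,
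$$\|u(\tfrac12)-v(\tfrac12)\|_2\le|\lambda|\int_0^{1/2}\|\chi'\phi_{\lambda t}'+\tfrac12\chi''\phi_{\lambda t}\|_2\,dt.$$
Since $\chi'$ vanishes near 0, the right side is locally bounded in $\operatorname{Re}\lambda>0$. It does not involve $T$. The same holds for $\tilde u$, so $K$ is locally bounded in the sector, uniformly over finite $T$. Vitali's theorem gives the general case. □

**6. Counter-examples.** The idea is that $\max\{S,(1-\theta)S+\theta\}$ has a corner in its distribution function at 1. A centered process has no constant term, but the maximum of many small independent normals can imitate one.

THEOREM 6.1. (a) *For each $\alpha\in(0,2)$, there is a process satisfying* (1.2) *for which $K$ is not $C^r$ in any neighborhood of 1, for any $r>\frac12+\frac1\alpha$.*

(b) *For each $\beta>0$, there is a process satisfying* (1.1) *for which no bound $|K^{(k)}|\le c^k(k!)^s$, $k\ge1$, with $s<1+\beta$, holds in any neighborhood of 1.*

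*Both processes can be taken of the form $B_F$, with the entropy condition holding uniformly.*

In particular, Proposition 5.1 does not extend to all bounded function classes with polynomial covering numbers.

PROOF. *The construction.* Let $g$ and $g_{ji}$ be independent standard normals. Integers $p_1,p_2,\dots$ will be chosen in turn, each large in terms of the earlier ones. Put $L_j=\log p_j$, and define $b_j$ by $P\{|g|>b_j\}=1/p_j$. Let
$$\epsilon_j=L_j^{-1/\alpha}\ \text{ in case (a)},\qquad\epsilon_j=\exp(-L_j^{1/\beta})\ \text{ in case (b)},\qquad\theta_j=b_j\epsilon_j.$$
In both cases $\theta_j\to0$ as $p_j\to\infty$. So we may require $b_j\ge1$ and $\theta_j\le1/8$.

Start with $T_0=\{g\}$, and set
$$T_j=T_{j-1}\cup\{(1-\theta_j)Z\pm\epsilon_jg_{ji}:Z\in T_{j-1},\ i\le p_j\},\qquad T=\bigcup T_j.$$
All variances are positive and at most 1. Put $V_j=\max_i|g_{ji}|/b_j$. The maxima $S_j=\max_{Z\in T_j}|Z|$ satisfy
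$$S_j=\max\{S_{j-1},(1-\theta_j)S_{j-1}+\theta_jV_j\},\qquad S_j\uparrow M.$$
The distribution function $K_j$ of $S_j$ is Lipschitz, and $E(M-S_j)\le2\sum_{i>j}\theta_i$ by Lemma 8.5. So the later choices can make $\sup|K-K_j|$ as small as we please.

*The entropy.* Require that $\epsilon_j$ decrease, that $2|T_j|\le e^{2L_j}$, and that $2\sum_{i>j}\theta_i\le\epsilon_j$. Each point added at stage $i$ is within $2\theta_i$ of its parent. So every point of $T$ is within $\epsilon_j$ of $T_j$. Points added at stage $j$ with the same parent are within $2\epsilon_j$ of each other. Hence $N(3\epsilon_j)\le2|T_{j-1}|$, and
$$\log N(\epsilon)\le2L_j\qquad\text{for }3\epsilon_{j+1}\le\epsilon<3\epsilon_j.$$
This gives (1.2) or (1.1), as the case may be.

Replace $g$ and the $g_{ji}$ by distinct Rademacher functions on $[0,1]$. This turns $T$ into a class $\mathscr F$ bounded by 1, for which the same distance estimates hold in the sup norm. With $F$ uniform, our process has the law of $B_F$.

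*The corner.* Consider stage $j$, and drop that subscript from $L,b,\theta,V$. Write $S=S_{j-1}$ and $H=K_{j-1}$. By Theorem 2.1, $|H^{(k)}|\le k!\,D^k$ on $[\frac14,\infty)$, where $D$ depends only on the earlier stages. Also $H'(1)>0$, because $H$ is a log-concave distribution function with $0<H(1)<1$.

Let $h=(\log L)^2/L$, and
$$\tilde H(x)=P\{(1-\theta)S+\theta V\le x\}=EH\Big(\frac{x-\theta V}{1-\theta}\Big).$$
Then $\tilde H(x)-K_j(x)=P\{(1-\theta)S+\theta V\le x<S\}$. This event forces $V<x$. For $x=1+h$, it contains the event that $V\le1$ and $1+h<S\le1+h+\theta h$. So by Lemma 8.5, for large $L$,
$$0\le\tilde H-K_j\le\exp(-e^{b^2h/2})\ \text{ on }(-\infty,1-h],\qquad(\tilde H-K_j)(1+h)\ge H'(1)\theta h/8.\tag{6.1}$$

Let $k$ be the least integer exceeding $\frac12+\frac1\alpha$ in case (a), and the least integer exceeding $L^{1/\beta}$ in case (b). For a function $u$, let $\mathscr Lu$ be $u(1+h)$ minus the value at $1+h$ of the polynomial of degree less than $k$ that interpolates $u$ at $1-h-ih/k$, $i=1,\dots,k$. Lagrange's formula and its remainder give
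$$|\mathscr Lu|\le(3k)^k\sup|u|,\qquad|\mathscr Lu|\le(3h)^k\sup|u^{(k)}|/k!,\tag{6.2}$$
with suprema over $[1-2h,1+h]$.

In the expectation defining $\tilde H$, use the second bound when $\theta V\le\frac14$, and the first otherwise. By Lemma 8.5, $P\{\theta V>\frac14\}\le e^{-b^2/(8\theta)}$. With (6.1), this yields
$$|\mathscr LK|\ge\frac{H'(1)\theta h}8-(6Dh)^k-(3k)^k\Big\{\exp(-e^{b^2h/2})+e^{-b^2/(8\theta)}+\sup|K-K_j|\Big\}.$$
Recall that $b^2\sim2L$. In both cases, the subtracted terms that do not involve $K$ are $o(\theta h)$ as $L\to\infty$. The remaining one is controlled by the later choices. We can therefore arrange, at every stage, that
$$|\mathscr LK|\ge L^{-1/2-1/\alpha}\ \text{ in case (a)},\qquad|\mathscr LK|\ge e^{-2k}\ \text{ in case (b)}.\tag{6.3}$$

In case (a), suppose $K$ is $C^r$ near 1, where we may take $\frac12+\frac1\alpha<r<k$. Subtracting a Taylor polynomial and using (6.2) gives $\mathscr LK=O(h^r)$. This contradicts (6.3) as $j\to\infty$.

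In case (b), suppose the stated bound holds, where we may take $1\le s<1+\beta$. Then (6.2) gives $|\mathscr LK|\le(3chk^{s-1})^k$. But $hk^{s-1}\to0$, and again (6.3) is contradicted. □

**7. Other work.** For a general bounded Gaussian process, Tsirelson (1975) showed that the supremum has a density of locally bounded variation above the left end of its support. This density may jump. The exponent $\frac12+\frac1\alpha$ tends to 1 as $\alpha\uparrow2$, in keeping with that theorem.

Higher smoothness has been obtained from special structure. Florit and Nualart (1995), Lanjri Zadi and Nualart (2003), and Dalang and Pu (2018) use Malliavin calculus. They find $C^\infty$ densities for one-sided maxima of the Brownian sheet, fractional Brownian motion, and the linear stochastic heat equation, respectively. Azaïs and Wschebor (2001, 2005) use Rice formulas, assuming smooth paths and nondegenerate joint distributions.

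For $p$ variables, first-derivative bounds go back to Nazarov (2003) and Chernozhukov, Chetverikov and Kato (2015). Closest to Theorem 2.1 is Vijaykumar (2026), who bounds the density of a centered Gaussian maximum by $4(\log p)/x$ for $x>0$, with no condition on the covariance. That is the case $k=1$ of Theorem 2.1(b), with a better constant. The higher-derivative bounds used by Fang and Koike (2021) depend on the smallest eigenvalue of the covariance.

Two borrowed ideas should be noted, besides the dissection of Rogers. Reduction to weighted needles is familiar from Kannan, Lovász and Simonovits (1995), although the needles here are built differently. The use of many small normals to imitate a constant is an old device; see Hoffmann-Jørgensen, Shepp and Dudley (1979).

We have not settled the endpoint $r=\frac12+\frac1\alpha$, or whether the examples of Section 6 can be made from indicators of sets. Bickel and Freedman also extend their guess to other diffusions; non-Gaussian diffusions are not treated here.

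**8. Mathematical appendix.**

LEMMA 8.1. *In the setting of* (2.1), *the conditional density of $\rho$ given the needle is* (2.2).

PROOF. On a given cone, $(u_1,\dots,u_d)$ has density proportional to $\exp\{-\frac12|\sum u_iv_i|^2\}$ on the positive orthant. Replace $u_1,\dots,u_j$ by their sum $\rho$ and their proportions. The Jacobian is $\rho^{j-1}$. □

The next result combines the entropy bound of Dudley (1967) with the concentration inequality of Borell (1975).

LEMMA 8.2. *Let $\omega_\epsilon$ be the supremum of $|Z_s-Z_t|$ over pairs at distance at most $\epsilon$. For a universal $c$,*
$$E\omega_\epsilon\le c\int_0^\epsilon\{\log2N(u)\}^{1/2}\,du.$$
*If this is finite, then $P\{\omega_\epsilon>E\omega_\epsilon+\epsilon u\}\le e^{-u^2/2}$ for $u>0$.*

LEMMA 8.3. *Under* (1.2), *$K$ is Lipschitz on $[x_0,\infty)$, with a constant depending only on $A$, $\alpha$ and $x_0>0$.*

PROOF. By Lemma 8.2, choose $\epsilon$, depending only on these quantities, so that $P\{\omega_\epsilon\le x_0/4\}\ge\frac12$. Šidák (1967) shows that, under a centered Gaussian law, a symmetric slab is positively correlated with any intersection of symmetric slabs. Apply this once for each point of an $\epsilon$-net. With $g$ standard normal,
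$$K(x_0/2)\ge\tfrac12P\{|g|\le x_0/4\}^{N(\epsilon)}.$$
Now $\log K$ is concave (Prékopa, 1973), and $K\le1$. So for $x\ge x_0$ and $h>0$,
$$K(x+h)-K(x)\le\log K(x+h)-\log K(x)\le(2h/x_0)\log\{1/K(x_0/2)\}.\qquad\square$$

Part (a) of the next lemma is the two-constants theorem (Ransford, 1995, Section 4.3). Part (b) is the description of Hölder classes by differences (DeVore and Lorentz, 1993, Chapters 2 and 6).

LEMMA 8.4. (a) *Let $u$ be holomorphic and bounded by 8 in a disc, with $|u|\le\delta$ on a diameter. Then $|u|\le8\delta^\kappa$ in the concentric disc of half the radius, where $\kappa>0$ is universal.*

(b) *Let $u$ be continuous and bounded by 1 on a half-line $[x_0,\infty)$. Let $0<r<k$, with $r$ not an integer. If $|\Delta_h^ku|\le ch^r$ for $0<h\le1/c$, then $u\in C^r$, with norm bounded in terms of $c$, $r$ and $k$.*

LEMMA 8.5. *Let $g_1,\dots,g_p$ be independent standard normals, $p\ge2$. Let $P\{|g_1|>b\}=1/p$, and $V=\max|g_i|/b$. Then $P\{V\le1\}\ge\frac14$, and*
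$$P\{V>1+u\}\le e^{-b^2u}\quad(u\ge0),\qquad P\{V<1-u\}\le\exp(-e^{b^2u/2})\quad(0\le u\le1).$$

PROOF. First, $P\{V\le1\}=(1-1/p)^p\ge\frac14$. The hazard rate of $|g_1|$ at $s$ is at least $s$. So $pP\{|g_1|>b+bu\}\le e^{-b^2u}$, and $pP\{|g_1|>b-bu\}\ge e^{b^2u/2}$. Use the union bound for the upper tail and independence for the lower. □
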